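# A Weyl law and the sharp range of spectral accuracy for polynomial Galerkin approximations of curl-curl and elliptic eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting distribution of the eigenvalues of conforming spectral and spectral-element Galerkin methods as the degree $N$ tends to infinity on a fixed mesh. The result covers scalar second-order problems on Lipschitz elements in any dimension, and divergence-free approximations of the curl-curl problem on polyhedral elements in two and three dimensions. The coefficients are bounded, measurable and uniformly positive, and the spaces must contain the interior modes of each element. The limit is the phase-space volume of Weyl's law, restricted at each point to a convex set of frequencies defined by the best constants in Bernstein's inequality. This yields an exact threshold $t_*$: the relative error of the eigenvalues of size $tN^2$ tends to zero if and only if $t\le t_*$. For $t<t_*$ the error is smaller than every power of $1/N$ in two settings. One is the single-domain method on a smooth domain with smooth coefficients, with a polynomial defining function in the Dirichlet case. The other is the divergence-free method of Qin, Sheng and Yang on the square and cube, for coefficients that are smooth under even reflection. With constant coefficients, the reliable fraction of the spectrum of that method is exactly $1/\pi$ in two dimensions and $4/(3\pi^2)$ in three.

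## 1. Introduction

Cavity resonances, time-harmonic fields and long-time wave propagation involve a large part of the spectrum of the curl-curl operator. Spectral methods are attractive here because they need few unknowns per wavelength. Qin, Sheng and Yang [17] constructed an exactly divergence-free spectral method on the square and cube, together with a fast solver; see also [14]. Their solver is motivated by a comparison, in their Figure 1, between the eigenvalues of one-dimensional Galerkin matrices and the exact ones. A fixed portion agree, and the rest drift away. They apply the method to highly indefinite and variable-coefficient problems, while their error estimate treats the two-dimensional coercive case with constant coefficients. We ask which portion of the spectrum such a method reproduces, and where its other eigenvalues lie.

The question is difficult for three reasons. Polynomials resolve waves unevenly, and in several variables their resolution depends on position, direction and the shape of the domain. Variable coefficients and curved or simplicial domains rule out separation of variables. Finally, the eigenvalues of interest grow like $N^2$, so estimates with unspecified constants cannot locate the transition.

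On an interval, the rule of $\pi$ points per wavelength goes back to Gottlieb and Orszag [10], and the fraction $2/\pi$ of accurate eigenvalues to Weideman and Trefethen [20]. Zhang [22] asked how many numerical eigenvalues can be trusted. He gave orders of magnitude for finite elements, and computations for the Legendre method on the square. Ainsworth [1] found the sharp dispersion threshold on tensor-product grids with constant coefficients. For general geometry, the analysis of high-order methods at wave number $k$ assumes that $kh/N$ is sufficiently small [8, 15]. Weyl-type bounds [21] and spectral symbols [3, 9] describe whole discrete spectra under mesh refinement at fixed degree. To our knowledge, neither the distribution as $N\to\infty$ nor the exact threshold was known for non-separable problems.

We make two contributions. The first is a Weyl law (Theorem 2.3), valid under the hypotheses listed in the abstract. For the Laplacian it reads
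$$
\frac{\#\{j:\lambda_j^N\le tN^2\}}{N^d}\longrightarrow \frac{\big|\{(x,\xi):\ \xi\in B(x),\ |\xi|^2\le t\}\big|}{(2\pi)^d},
$$
where $B(x)$ is a convex body determined by the element containing $x$. It gives the limiting relative error throughout the spectrum, and hence the threshold $t_*$ (Theorem 2.4). The second is that, in the two smooth settings of the abstract, all eigenvalues below $tN^2$ with $t<t_*$ have errors $O(N^{-k})$ for every $k$ (Theorem 3.1). In these settings the error therefore passes at $t_*$ from superalgebraically small to order one. The smooth domain need not be convex.

The body $B(x)$ comes from the multivariate Bernstein inequality, studied in [2, 6]. We use the fact that polynomials look locally like band-limited functions (Lemma 2.2). Such limits were obtained by Kroó and Lubinsky [13] on the ball and simplex, and by Huang [11] on centrally symmetric convex bodies. Here this fact is only a tool, and we give an elementary proof in the form needed. We also use Mosco's notion of convergence of subspaces [16] and standard semiclassical arguments [23].

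Section 2 proves the Weyl law and identifies the threshold. Section 3 proves spectral accuracy below it. Section 4 evaluates the formulas in examples, and Section 5 concludes. Two technical proofs are given in the appendices.

## 2. A Weyl law for spectral Galerkin methods

### 2.1. Local frequencies of polynomials

Let $K\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\|\cdot\|_K$ be the supremum norm on $K$. Let $P\subset[0,\infty)^d$ be a convex body such that $\alpha\in P$ and $0\le\beta_j\le\alpha_j$ imply $\beta\in P$. For real $n>0$, let $\mathcal P_n$ be the complex span of the monomials $x^\alpha$ with $\alpha\in nP$, in some fixed affine coordinates. The unit simplex gives total degree, and $P=[0,1]^d$ gives tensor-product degree.

These spaces are invariant under translation and differentiation. They satisfy $\mathcal P_n\mathcal P_m\subset\mathcal P_{n+m}$ and $\dim\mathcal P_n\sim|P|n^d$. Their degree is comparable with total degree.

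For $p\in\mathcal P_n$, $n\ge1$, and $x$ near $K$, we have
$$
\|\nabla p\|_K\le Cn^2\|p\|_K,\qquad \|p\|_K\le Cn^d\|p\|_{L^2(K)},\qquad |p(x)|\le e^{Cn\sqrt{\operatorname{dist}(x,K)}}\|p\|_K. \tag{2.1}
$$
The first bound is Markov's inequality on interior cones, and it implies the second. The third is Chebyshev's growth bound on a line entering $K$ transversally. If $R\subset K$ is a parallelepiped with affine coordinates $s\in(-1,1)^d$, Bernstein's bound for Legendre polynomials gives
$$
|p(x)|^2\le C_R\,n^d\prod_j(1-s_j^2)^{-1/2}\,\|p\|_{L^2(K)}^2,\qquad x\in R. \tag{2.2}
$$

For $x\in\overline K$ and $y\in\mathbb R^d$, define
$$
H(x,y)=\sup\Big\{\frac{|y\cdot\nabla p(x)|}{n}:\ n>0,\ p\in\mathcal P_n,\ \|p\|_K\le1\Big\},
$$
$$
B(x)=\{\xi\in\mathbb R^d:\ |\xi\cdot y|\le H(x,y)\text{ for all }y\}.
$$
Real polynomials suffice in the supremum, so $B(x)$ is the closed convex hull of the corresponding vectors $\nabla p(x)/n$. Linear polynomials show that $B(x)$ contains a fixed ball about the origin. Bernstein's inequality on segments shows that $B(x)$ is bounded, locally uniformly in $x\in K$.

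A *phase of degree $\tau$* is a finite sum
$$
\varphi=\sum_i\frac{\tau_i}{n_i}\arccos p_i,\qquad p_i\in\mathcal P_{n_i}\text{ real},\quad \|p_i\|_K<1,\quad \tau_i\ge0,\quad \sum_i\tau_i=\tau .
$$
The gradients at $x$ of the phases of degree at most one form a convex set. This set contains $\nabla p(x)/n$ whenever $\|p\|_K<1$: take $\varphi=n^{-1}\sqrt{1-p(x)^2}\,\arccos(-p)$. Hence
$$
\text{the closure of }\{\nabla\varphi(x):\varphi\text{ is a phase of degree}\le1\}\text{ contains }B(x). \tag{2.3}
$$

**Lemma 2.1.** *The function $H(\cdot,y)$ is continuous in $K$. If $x\in\partial K$ and $e$ is the inward vertical direction of a Lipschitz chart at $x$, then $H(x,y)\ge\limsup_{\delta\downarrow0}H(x+\delta e,y)$.*

*Proof.* As a supremum of continuous functions, $H(\cdot,y)$ is lower semicontinuous. Let $v$ be any small vector if $x\in K$, and let $v=\delta e$ if $x\in\partial K$. For some fixed $\rho>0$, translation by $v$ maps $K\cap\{|x'-x|<\rho\}$ into $K$. Put $R=2\operatorname{diam}K$ and
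$$
G_{x,m}(x')=\big(1-|x'-x|^2/R^2\big)^m. \tag{2.4}
$$
Fix $\varepsilon>0$. Let $p\in\mathcal P_n$ with $\|p\|_K\le1$ and $n\ge1/\varepsilon$, and set $q=p(\cdot+v)\,G_{x,\lceil\varepsilon n\rceil}$.

On $K$ we have $|q|\le1$ within distance $\rho$ of $x$. Elsewhere on $K$, (2.1) gives $|q|\le\exp(Cn|v|^{1/2}-\varepsilon n\rho^2/R^2)$, which is at most one for small $v$, uniformly in $n$. Since $q\in\mathcal P_{(1+C\varepsilon)n}$ and $\nabla q(x)=\nabla p(x+v)$,
$$
|y\cdot\nabla p(x+v)|/n\le(1+C\varepsilon)H(x,y).
$$
For $n<1/\varepsilon$, the functions $\nabla p/n$ are equicontinuous. Let $v\to0$ and then $\varepsilon\to0$. ∎

Functions are extended by zero outside their domains. For $x\in K$, introduce the unitary rescaling
$$
(Z_Nf)(z)=N^{-d/2}f(x+z/N).
$$
Let $PW_x$ be the space of functions in $L^2(\mathbb R^d)$ whose Fourier transform is supported in $B(x)$.

**Lemma 2.2.** *Fix $x\in K$ and $c\ge0$.*

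1. *If $p_N\in\mathcal P_{N+c}$ and $Z_Np_N\rightharpoonup f$ in $L^2$, then $f\in PW_x$ and the convergence is locally uniform.*
2. *For each $f$ in a dense subspace of $PW_x$, there are $p_N\in\mathcal P_{N-c}$ with $Z_N(N^{-|\alpha|}\partial^\alpha p_N)\to\partial^\alpha f$ in $L^2$ for every $\alpha$.*
3. *If $k_N$ is the reproducing kernel of $\mathcal P_{N+c}$ in $L^2(K)$, then*
$$
\kappa_N:=N^{-d/2}Z_Nk_N(\cdot,x)\longrightarrow\kappa:=(2\pi)^{-d}\int_{B(x)}e^{iz\cdot\xi}\,d\xi\quad\text{in }L^2 .
$$

The proof is in Appendix A.

### 2.2. The approximation scheme and the distribution of its eigenvalues

Let $\Omega$ be a bounded Lipschitz domain, partitioned into finitely many Lipschitz elements $K$. A single element is allowed. Each element has its own body $P_K$ and spaces $\mathcal P^K_n$, and $B(x)$ refers to the element containing $x$. Let $A(x)$ be real, symmetric, bounded, measurable and uniformly positive definite. We consider the problem of finding $u\in V$ with
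$$
a(u,v):=(A\,Du,Dv)=\lambda(u,v)\qquad\forall v\in V, \tag{2.5}
$$
in two cases.

- **(S)** $D=\nabla$, and $V=H^1(\Omega)$ or $H^1_0(\Omega)$. We put $r=1$.
- **(M)** $d\in\{2,3\}$, the elements are polyhedra, $D=\nabla\times$, and $V=\{u\in H(\mathrm{curl};\Omega)\cap H_0(\mathrm{div};\Omega):\nabla\cdot u=0\}$. We put $r=d-1$.

In case (S), set $\omega_1(x,\xi)=A(x)\xi\cdot\xi$. In case (M), let $\omega_1\le\dots\le\omega_r$ be the eigenvalues of the quadratic form $v\mapsto A(x)(\xi\times v)\cdot(\xi\times v)$ on $\xi^\perp$. Each $\omega_l$ is continuous and homogeneous of degree two in $\xi$, and is comparable with $|\xi|^2$.

The Galerkin spaces $V_N\subset V$ satisfy the following conditions for a fixed $c$.

- **(H1)** On each element $K$, the components of every $v\in V_N$ belong to $\mathcal P^K_{N+c}$.
- **(H2)** For each $K$ there is a polynomial $b_K\ne0$ with the following property. If $p$ has components in $\mathcal P^K_{N-c}$, then $V_N$ contains the zero extension from $K$ of $b_Kp$ in case (S), or of $\nabla\times(b_Kp)$ in case (M).

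On a polyhedral mesh, the space of all elementwise polynomials in $V$ qualifies. One takes for $b_K$ the squared product of the affine functions defining the faces. For a single element and $V=H^1(\Omega)$, one may take $V_N=\mathcal P_N$ and $b_K=1$.

On $\Omega=(-1,1)^d$, the space of [17] is
$$
V_N=\big\{v:\ \deg_{x_i}v_i\le N,\ \ \deg_{x_j}v_i\le N-1\ (j\ne i),\ \ v_i|_{x_i=\pm1}=0,\ \ \nabla\cdot v=0\big\}. \tag{2.6}
$$
Indeed, their basis lies in (2.6). Without the last constraint, the divergence maps this space onto the mean-zero polynomials of degree $N-1$ in each variable. So (2.6) has dimension $d(N-1)N^{d-1}-N^d+1$, which is the size of their basis. It satisfies (H1) and (H2) with $P=[0,1]^d$.

Let $\lambda_j$ be the eigenvalues of (2.5), in increasing order with multiplicity. Let $\lambda_j^N\ge\lambda_j$ be the Galerkin eigenvalues, and $e_j^N$ the $L^2$-orthonormal Galerkin eigenfunctions. Define
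$$
\mathcal N(t)=(2\pi)^{-d}\sum_{l=1}^r\big|\{(x,\xi):\ x\in\Omega,\ \xi\in B(x),\ \omega_l(x,\xi)\le t\}\big|. \tag{2.7}
$$

**Theorem 2.3.** *In cases (S) and (M), under (H1) and (H2),*
$$
\lim_{N\to\infty}N^{-d}\,\#\{j:\lambda_j^N\le tN^2\}=\mathcal N(t)\qquad(t\ge0). \tag{2.8}
$$
*More precisely, for every $F\in C_c([0,\infty))$,*
$$
N^{-d}\sum_jF(\lambda_j^N/N^2)\,|e_j^N(x)|^2\longrightarrow(2\pi)^{-d}\sum_{l=1}^r\int_{B(x)}F(\omega_l(x,\xi))\,d\xi \tag{2.9}
$$
*almost everywhere and in $L^1(\Omega)$. Also $N^{-d}\dim V_N\to r\sum_K|P_K|$. If the elements are polyhedra, this limit equals $\mathcal N(\infty)$, and*
$$
\int_K|B(x)|\,dx=(2\pi)^d|P_K|. \tag{2.10}
$$

*Proof.* Fix a Lebesgue point $x$ of $A$ inside an element $K$, with $b_K(x)\neq0$. Almost every point is of this kind.

*Step 1: the limit space.* Let $\mathcal W=PW_x$ in case (S). In case (M), let $\mathcal W$ consist of the divergence-free fields with components in $PW_x$. The operator $D$ is bounded on $\mathcal W$.

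By (H1) and Lemma 2.2(1), every weak limit of $Z_Nv_N$ with $v_N\in V_N$ lies in $\mathcal W$. The other elements do not contribute, because they recede to infinity under rescaling.

Conversely, for $f$ in a dense subspace of $\mathcal W$, there are $v_N\in V_N$ with
$$
Z_Nv_N\to f,\qquad Z_N(N^{-1}Dv_N)\to Df\quad\text{in }L^2. \tag{2.11}
$$
To see this, take $p_N$ from Lemma 2.2(2). In case (S), set $v_N=b_Kp_N/b_K(x)$. In case (M), set $v_N=N^{-1}\nabla\times(b_Kp_N)/b_K(x)$. The curls so obtained are dense in $\mathcal W$, since the symbol of the curl has range $\xi^\perp$ for $\xi\neq0$.

*Step 2: convergence of resolvents.* Define $R_Ng\in V_N$ by
$$
(R_Ng,v)+N^{-2}a(R_Ng,v)=(g,v)\qquad\forall v\in V_N .
$$
This is a self-adjoint operator on $L^2(\mathbb R^d)$ with $0\le R_N\le1$. Its nonzero eigenvalues are $(1+\lambda_j^N/N^2)^{-1}$. Put $\widetilde R_N=Z_NR_NZ_N^{-1}$. For fixed $g$, let
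$$
w_N=\widetilde R_Ng,\qquad \zeta_N=Z_N\big(N^{-1}DR_NZ_N^{-1}g\big),\qquad A_N(z)=A(x+z/N).
$$
Then
$$
\|w_N\|^2+\|A_N^{1/2}\zeta_N\|^2=(g,w_N). \tag{2.12}
$$
Along a subsequence, $w_N\rightharpoonup w\in\mathcal W$ and $\zeta_N\rightharpoonup Dw$. Since $x$ is a Lebesgue point, $A_N\to A(x)$ and $A_N^{1/2}\to A(x)^{1/2}$ strongly as multiplication operators. Testing with the sequences (2.11) gives
$$
(w,f)+(A(x)Dw,Df)=(g,f)\qquad\forall f\in\mathcal W .
$$
This determines $w=:Rg$. The operator $R$ is a Fourier multiplier. Its symbol vanishes outside $B(x)$, and has the nonzero eigenvalues $(1+\omega_l(x,\xi))^{-1}$ inside.

The right side of (2.12) tends to $(g,w)=\|w\|^2+\|A(x)^{1/2}Dw\|^2$. So the weakly convergent pair $(w_N,A_N^{1/2}\zeta_N)$ also converges in norm. Thus $\widetilde R_N\to R$ strongly.

*Step 3: the pointwise limit.* Put $\Psi(s)=F(1/s-1)$ for $s\in(0,1]$ and $\Psi(0)=0$. This function is continuous, so $\Psi(\widetilde R_N)\to\Psi(R)$ strongly. By (H1), the kernel $k_N(\cdot,x)$ reproduces each component of $e_j^N$ at $x$. The left side of (2.9) therefore equals
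$$
\sum_i\big(\Psi(\widetilde R_N)\,\kappa_N\mathbf e_i,\ \kappa_N\mathbf e_i\big),
$$
where $\mathbf e_i$ runs over the coordinate vectors, with a single term in case (S). By Lemma 2.2(3) and Plancherel's theorem, this converges to the right side of (2.9).

*Step 4: integration.* The left side of (2.9) is bounded by $CN^{-d}k_N(x,x)$. By (2.2), it is uniformly bounded on compact subsets of the elements.

A polyhedron is a finite union of simplices. Each point of a closed simplex has a relative neighbourhood that is a parallelepiped, so finitely many parallelepipeds cover the simplex. On polyhedral elements, (2.2) thus gives an integrable majorant, and $L^1$ convergence follows.

For general elements we are in case (S), and must bound the mass in the $\eta$-neighbourhood $L_\eta$ of the element boundaries. Let $E$ be an extension operator from $\Omega$ that is bounded on both $L^2$ and $H^1$. Let $Q$ denote averaging over a grid of cubes of side $\delta/N$. If $\lambda_j^N\le tN^2$, Poincaré's inequality gives $\|(1-Q)Ee_j^N\|\le C\delta$. For large $N$, at most $C\eta(N/\delta)^d$ cubes meet $L_\eta$. Bessel's inequality on each cube, together with $\dim V_N\le CN^d$, gives
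$$
\limsup_{N\to\infty} N^{-d}\sum_{\lambda^N_j\le tN^2}\int_{L_\eta\cap\Omega}|e_j^N|^2\le C\delta^2+C\eta\delta^{-d}.
$$
Choosing $\delta$ and then $\eta$ small proves $L^1$ convergence.

*Step 5: counting.* By homogeneity, the level sets of $\omega_l$ have measure zero. Integrating (2.9) and approximating the indicator of $[0,t]$ from above and below gives (2.8).

In case (S), the asymptotics of $\dim V_N$ follow directly from (H1) and (H2). On polyhedral elements, repeat Steps 2–4 with the term $a$ omitted and $\Psi(s)=s$. Now $R_N$ is the orthogonal projection onto $V_N$, and we obtain $N^{-d}\dim V_N\to\mathcal N(\infty)$. Finally, integrating $N^{-d}k_N(x,x)\to(2\pi)^{-d}|B(x)|$ over $K$ gives (2.10). ∎

### 2.3. The reliable part of the spectrum

The exact eigenvalues obey Weyl's law
$$
\#\{j:\lambda_j\le\lambda\}\sim c_W\lambda^{d/2},\qquad c_W=(2\pi)^{-d}\sum_{l=1}^r\big|\{(x,\xi):\omega_l(x,\xi)\le1\}\big|. \tag{2.13}
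$$
For bounded measurable coefficients on Lipschitz domains, see [5] in case (S) and [4] in case (M) with $d=3$. For (M) with $d=2$, the function $w=A\nabla\times u$ solves the Dirichlet problem $-\Delta w=\lambda A^{-1}w$, and [5] applies again.

Define
$$
t_*=\operatorname*{ess\,inf}_{x\in\Omega}\ \min_{\xi\in\partial B(x)}\omega_1(x,\xi),\qquad s_*=c_Wt_*^{d/2},\qquad \theta_*=\frac{s_*}{r\sum_K|P_K|}. \tag{2.14}
$$
Thus $t_*$ is the largest $t$ for which $\{\omega_1(x,\cdot)\le t\}\subset B(x)$ almost everywhere.

**Theorem 2.4.** *Under the hypotheses of Theorem 2.3, $\mathcal N$ is continuous and strictly increasing, and $0<\theta_*<1$. If $j=j_N\le\dim V_N$ and $j/N^d\to s>0$, then*
$$
\frac{\lambda_j^N}{\lambda_j}\longrightarrow\frac{\mathcal N^{-1}(s)}{(s/c_W)^{2/d}}, \tag{2.15}
$$
*where $\mathcal N^{-1}(s)=\infty$ for $s\ge\mathcal N(\infty)$. This limit equals one if $s\le s_*$, and is greater than one if $s>s_*$. If the spaces $V_N$ are nested and their union is dense in $V$, then also*
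$$
\max_{j\le s_*N^d}\frac{\lambda_j^N-\lambda_j}{1+\lambda_j}\longrightarrow0 .
$$

We call $\theta_*$ the *reliable fraction* of the discrete spectrum.

*Proof.* Continuity was shown in Step 5 above. Take a real linear $p$ with $\max_{\overline K}p=\|p\|_K=1$. With $\vartheta=\arccos p$, the Chebyshev compositions $T_m(p)$ have gradients $m\,(\sin m\vartheta/\sin\vartheta)\nabla p$. Hence $B(x)$ has arbitrarily large diameter near a point where $p=1$.

By convexity and homogeneity, every range $t<\omega_1<t'$ therefore contributes positive volume to (2.7). So $\mathcal N$ is strictly increasing. Also $\mathcal N(\infty)\le r\sum_K|P_K|$, by (2.8).

The bounds on $B(x)$ give $0<t_*<\infty$. For $t\le t_*$, the constraint $\xi\in B(x)$ in (2.7) is inactive, so $\mathcal N(t)=c_Wt^{d/2}$. For $t>t_*$, the open set $\{\omega_1(x,\cdot)<t\}\setminus B(x)$ is nonempty for $x$ in a set of positive measure, so $\mathcal N(t)<c_Wt^{d/2}$. In particular $s_*=\mathcal N(t_*)<\mathcal N(\infty)$, and $0<\theta_*<1$. Inverting (2.8) and (2.13) gives (2.15) and the stated alternative.

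For the last claim, consider any sequence $j_N\le s_*N^d$. Along a subsequence where $j$ is bounded, density gives convergence. Where $j\to\infty$, let $M=\lceil(j/s_*)^{1/d}\rceil\le N$. Then $\lambda_j\le\lambda_j^N\le\lambda_j^M$, and $\lambda_j^M/\lambda_j\to1$ by (2.15). ∎

**Remark 2.5.** On non-convex polyhedra, piecewise polynomials that are conforming in both $H(\mathrm{curl})$ and $H(\mathrm{div})$ need not be dense in $V$ [7]. Individual low eigenvalues may then fail to converge. Formulas (2.8) and (2.15) still hold.

## 3. Spectral accuracy below the threshold

For smooth data, Theorem 2.4 can be strengthened below $t_*$. We treat two settings.

- **(a)** Problem (S) with $d\ge2$, a single element $\Omega$ of class $C^\infty$, and $A\in C^\infty(\overline\Omega)$. Either $V=H^1(\Omega)$ and $V_N=\mathcal P_N$, or $V=H^1_0(\Omega)$ and $V_N=b\mathcal P_N$. Here $b$ is a polynomial with $b>0$ in $\Omega$, and with $b=0$ and $\nabla b\ne0$ on $\partial\Omega$.
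- **(b)** Problem (M) on $(-1,1)^d$ with the spaces (2.6) and a scalar coefficient $A=\alpha$. The extension of $\alpha$ by even reflection across the faces is $C^\infty$. For instance, $\alpha$ may be smooth and constant near the boundary.

**Theorem 3.1.** *In settings (a) and (b), let $t<t_*$ and $k\ge1$. For all large $N$,*
$$
0\le\lambda_j^N-\lambda_j\le C_{t,k}N^{-k}\qquad\text{whenever }\lambda_j\le tN^2 .
$$
*Every $L^2$-normalized exact eigenfunction with eigenvalue at most $tN^2$ lies within $C_{t,k}N^{-k}$ of $V_N$ in $H^1$. The eigenvalue estimate fails for every $t>t_*$.*

The last sentence follows from Theorem 2.4. To prove the rest, we split an eigenfunction into localized waves and approximate each wave separately.

Write $\omega=\omega_1$, fix $t<t_1<t_*$, and put $\delta=N^{-1/4}$. The notation $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$, uniformly in all parameters. By Lemma 2.1 and the continuity of $A$,
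$$
\{\xi:\omega(x,\xi)\le t_*\}\subset B(x)\qquad\text{for every }x\in\overline\Omega. \tag{3.1}
$$

A family $f_N$ on a fixed box around $\overline\Omega$ is *slow* if $|\partial^\beta f_N|\le C_\beta N^{C+15|\beta|/16}$ for all $\beta$. A family on $\overline\Omega$ has *degree $\tau$* if it is polynomially bounded in $C^1(\overline\Omega)$ and lies within $O(N^{-\infty})$ of $\mathcal P_{\tau'N}$ in that norm for each $\tau'>\tau$. Degrees add under multiplication. We use three facts.

- Slow families have degree zero, by Jackson's theorem.
- The wave $e^{iN\eta\cdot x}$ has degree $C|\eta|$, by Taylor's formula.
- If $\varphi$ is a phase of degree $\tau$, then $e^{iN\varphi}$ has degree $\tau$.

For the third fact, put $m_i=\lfloor\tau_iN/n_i\rfloor$. Up to a slow factor, $e^{iN\varphi}$ equals
$$
\prod_i\Big(T_{m_i}(p_i)+i\sqrt{1-p_i^2}\;U_{m_i-1}(p_i)\Big),
$$
where $T_m,U_m$ are the Chebyshev polynomials. The square roots are fixed smooth functions near $\overline\Omega$.

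A *cutoff at $x_0$* is a function $\chi$ supported in $|x-x_0|\le C\delta$ with $|\partial^\beta\chi|\le C_\beta\delta^{-|\beta|}$. Let $\nu$ denote the outer unit normal.

**Lemma 3.2.** *There is $\tau<1$ such that, for cutoffs $\chi$ at $x_0$, the function $\chi e^{iN\xi\cdot x}$ has degree $\tau$ uniformly in the following cases:*

1. *$x_0\in\overline\Omega$ and $\omega(x_0,\xi)\le t_1$;*
2. *in setting (a), $x_0\in\partial\Omega$ and $\xi=\xi_0+\gamma\nu(x_0)$, with $\omega(x_0,\xi_0)\le t_1$ and $|\gamma|\le CN^{1/16}$.*

*Proof.* (1) Choose $\varepsilon>0$ with $(1-2\varepsilon)^2t_*=t_1$, and let $\varepsilon'>0$ be small. By (2.3) and (3.1), each admissible pair $(x_0,\xi)$ has a phase $\varphi$ of degree at most $1-2\varepsilon$ with $|\xi-\nabla\varphi(x_0)|<\varepsilon'$. By compactness, finitely many phases suffice. With $\eta=\xi-\nabla\varphi(x_0)$,
$$
\chi e^{iN\xi\cdot x}=e^{iN\varphi}\cdot e^{iN\eta\cdot x}\cdot\chi e^{iN(\nabla\varphi(x_0)\cdot x-\varphi)} .
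$$
The last factor is slow, because the gradient of its exponent is $O(N\delta)$ on the support of $\chi$. The total degree is at most $1-\varepsilon$ when $\varepsilon'$ is small enough.

(2) By part (1), applied with a slightly larger cutoff, it suffices to show that $\chi e^{iN\gamma\nu\cdot x}$ has degree zero, where $\nu=\nu(x_0)$. Take an exterior ball at $x_0$ with fixed radius $\rho$ and centre $x_1=x_0+\rho\nu$. Set
$$
\varrho(x)=\frac{|x-x_1|^2-\rho^2}{2\rho}.
$$
Then $0\le\varrho\le L$ on $\overline\Omega$ for a fixed $L$. Also $\varrho(x_0)=0$ and $\nabla\varrho(x_0)=-\nu$. For a fixed $\chi_1\in C_c^\infty(\mathbb R)$ that equals one on a large enough interval,
$$
\chi e^{iN\gamma\nu\cdot x}=\big[\chi e^{iN\gamma(\nu\cdot x+\varrho)}\big]\,\big[\chi_1(\varrho/\delta)e^{-iN\gamma\varrho}\big].
$$
The first factor is slow, since $N|\gamma|\delta\le CN^{13/16}$.

In the second factor, substitute $\varrho=L\sin^2(\vartheta/2)$. We obtain an even periodic function of $\vartheta$, supported where $|d\varrho/d\vartheta|\le C\delta^{1/2}$. Since $N|\gamma|\delta^{1/2}\le CN^{15/16}$, its $k$-th derivative is $O(N^{15k/16})$. Truncate its cosine series at order $\varepsilon N$, for any fixed $\varepsilon>0$. The result is a polynomial in $\varrho$, because $\cos m\vartheta=T_m(1-2\varrho/L)$. The error is $O(N^{-\infty})$ in $C^1$, so this factor has degree zero as well. ∎

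Part (2) says that normal frequencies at the boundary cost no degree. Only the tangential frequencies of an eigenfunction need to be controlled there.

Use local coordinates $x=\Phi(z,s)$, where $z$ parametrizes $\partial\Omega$ and $s$ is the signed distance to it, positive in $\Omega$.

**Lemma 3.3.** *In setting (a), there are finitely many such charts and $s_0>0$ with the following property. Let $u$ be a normalized eigenfunction with $\lambda\le tN^2$. Let $x_0\in\partial\Omega$ and $\min_\gamma\omega(x_0,\xi+\gamma\nu(x_0))\ge t_1$. In one of the charts, write $x_0=\Phi(z_0,0)$ and $\eta=D_z\Phi(z_0,0)^{\mathsf T}\xi$. If $f(z)$ is slow and supported in $|z-z_0|\le C\delta$, then*
$$
\int\partial_s^mu(z,s)\,f(z)\,e^{-iN\eta\cdot z}\,dz=O(N^{-\infty}),\qquad m=0,1,\quad0\le s\le s_0 .
$$

The proof is in Appendix B.

*Proof of Theorem 3.1.* Let $u$ be a normalized eigenfunction, and put $\mu=\lambda/N^2\le t$.

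*Step 1: extension.* In setting (a), put $w=u$ in the Neumann case and $w=u/b$ in the Dirichlet case. Elliptic regularity gives $\|u\|_{H^k}\le C_kN^k$. Extend $w$ across the boundary by Seeley's formula [18],
$$
w(z,-s)=\sum_ja_j\psi(2^js)\,w(z,2^js),
$$
where $\psi$ vanishes for $s\ge s_0$ and $\sum_j|a_j|<\infty$. This extension is bounded on every $C^k$.

In setting (b), reflect $u_i$ oddly across the faces $x_i=\pm1$ and evenly across the other faces. Call the resulting periodic field $w$. It lies locally in $H(\mathrm{curl})$ and is divergence-free. Equation (2.5) holds for all $v\in H(\mathrm{curl};\Omega)$, because both sides vanish on gradients. Summing over the reflected cubes gives $\nabla\times(\alpha\nabla\times w)=\lambda w$ on $\mathbb R^d$. As $\nabla\cdot w=0$, this is an elliptic system with principal part $-\alpha\Delta$.

In both settings, $\|w\|_{C^k}\le C_kN^{k+d+1}$.

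*Step 2: decomposition.* Choose a partition of unity on $\overline\Omega$ made of $O(\delta^{-d})$ cutoffs $\chi_i$ at points $x_i\in\overline\Omega$. Choose further cutoffs $\widetilde\chi_i$ equal to one on $\operatorname{supp}\chi_i$.

In setting (a), we arrange that each patch is of one of two types. An *interior* patch has $\widetilde\chi_i$ supported in $\Omega$, at distance at least $\delta$ from $\partial\Omega$. A *boundary* patch has $x_i\in\partial\Omega$. In setting (b), every patch counts as interior.

Fourier inversion gives, on $\overline\Omega$,
$$
w=\Big(\frac N{2\pi}\Big)^d\sum_i\int c_i(\xi)\,\chi_ie^{iN\xi\cdot x}\,d\xi,\qquad c_i(\xi)=\int\widetilde\chi_i\,w\,e^{-iN\xi\cdot x}\,dx. \tag{3.2}
$$
Integration by parts yields $|c_i(\xi)|\le C_kN^{d+1}|\xi|^{-k}$. So the region $|\xi|>N^{1/16}$ contributes $O(N^{-\infty})$ in $C^1$. We show next that $c_i(\xi)=O(N^{-\infty})$ for every remaining pair not covered by Lemma 3.2.

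*Step 3: interior patches.* Suppose $\omega(x_i,\xi)>t_1$. For large $N$, we have $\omega(x,\xi)-\mu\ge c(1+|\xi|^2)$ on the patch.

Write the eigenvalue equation as $\mathcal Lu=\lambda u$, where $\mathcal L$ has scalar principal symbol $\omega$. In setting (b), $u$ now stands for its extension. Then
$$
(N^{-2}\mathcal L^*-\mu)(e^{iN\xi\cdot x}g)=e^{iN\xi\cdot x}\big((\omega-\mu)g+\mathcal Rg\big).
$$
The operator $\mathcal R$ has terms of order at most one with coefficients $O(|\xi|/N)$, and terms of order at most two with coefficients $O(N^{-2})$.

The left side is orthogonal to $u$. Thus, in $(u,e^{iN\xi\cdot x}f)$, we may replace $f$ by $-\mathcal R(f/(\omega-\mu))$. If $|\partial^\beta f|\le C_\beta M\delta^{-|\beta|}$ for all $\beta$, the new amplitude satisfies the same bounds with $MN^{-3/4}$ in place of $M$. Start from $f=\widetilde\chi_i$, or from $f=\widetilde\chi_i/b$ in the Dirichlet case, and iterate. This gives $c_i(\xi)=O(N^{-\infty})$.

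*Step 4: boundary patches.* Suppose $|\xi|\le N^{1/16}$ and $\min_\gamma\omega(x_i,\xi+\gamma\nu)>t_1$. Write $c_i(\xi)$ in the coordinates $(z,s)$, with $\eta$ as in Lemma 3.3. On the patch, $D_z\Phi^{\mathsf T}\xi-\eta=O(N^{1/16}\delta)$. For each $s$, the factor multiplying $w$ is therefore $e^{-iN\eta\cdot z}$ times a slow function of $z$.

In the Dirichlet case, for $s\ge0$,
$$
w(z,s)=\frac s{b(\Phi(z,s))}\int_0^1\partial_su(z,\sigma s)\,d\sigma,
$$
and the prefactor is smooth. By Seeley's formula, in either case $w(\cdot,s)$ is a superposition, with bounded total weight, of smooth multiples of $\partial_s^mu(\cdot,s')$ with $m\le1$ and $0\le s'\le s_0$. Lemma 3.3 gives $c_i(\xi)=O(N^{-\infty})$.

The coefficients in (3.2) have polynomially bounded total weight. Lemma 3.2 now shows that $w$ lies within $O(N^{-\infty})$ of $\mathcal P_{N-1}$ in $C^1(\overline\Omega)$, componentwise.

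*Step 5: return to $V_N$.* In setting (a), this already gives the eigenfunction estimate.

In setting (b), let $\pi^0$ be the one-dimensional $L^2$ projection onto degree $N-1$. Put
$$
\pi^1f=f(-1)+\int_{-1}^x\pi^0f' .
$$
The operator $\pi^1$ preserves both endpoint values, and $(\pi^1f)'=\pi^0f'$. Let $\Pi$ act on the $i$-th component by $\pi^1$ in $x_i$ and by $\pi^0$ in the other variables.

Then $\Pi u$ is divergence-free and has zero normal trace, so it belongs to (2.6). Moreover $\Pi$ reproduces fields with components in $\mathcal P_{N-1}$, and its norm from $C^1$ to $H^1$ is $O(N^2)$. Hence $\|u-\Pi u\|_{H^1}=O(N^{-\infty})$.

*Step 6: eigenvalues.* By (2.13), there are $O(N^d)$ eigenvalues below $tN^2$. Mapping each eigenfunction to its approximant defines a linear map $T$ from their span into $V_N$, with
$$
\|Te-e\|_{H^1}\le O(N^{-\infty})\|e\|_{L^2}.
$$
Apply the min–max principle to the image of the span of the first $j$ eigenfunctions. This gives $\lambda_j^N\le\lambda_j+O(N^{-\infty})$. ∎

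## 4. Representative examples

Let $\upsilon_d$ be the volume of the unit ball. On $K=(-1,1)^d$, for any body $P$,
$$
B(x)=\Big\{\xi:\ \Big(|\xi_j|\sqrt{1-x_j^2}\Big)_{j=1}^d\in P\Big\}. \tag{4.1}
$$
Indeed, the substitution $x_j=\cos\vartheta_j$ turns $p\in\mathcal P_n$ into a trigonometric polynomial with frequencies in the convex set $\{m:(|m_j|)_j\in nP\}$. Bernstein's inequality on lines gives the inclusion "$\subset$". By (2.10), the two sides have the same total volume over $K$. Lemma 2.1 then gives equality everywhere.

**Example 1 (The interval).** For $A=1$ and $P=[0,1]$, formula (2.7) becomes
$$
\mathcal N(\sigma^2)=\frac2\pi\begin{cases}\sigma,&\sigma\le1,\\[2pt] \arccos(1/\sigma)+\sigma-\sqrt{\sigma^2-1},&\sigma>1.\end{cases}
$$
This recovers $\theta_*=2/\pi$. It is also the limit of the eigenvalue curve of the inverse mass matrix in Figure 1(a) of [17]. The agreement observed there for about 70% of the eigenvalues reflects a slow onset of the error. At $j=0.7N$, the limit (2.15) is about $1.10$.

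**Example 2 (The divergence-free method of [17]).** For the spaces (2.6) and a scalar coefficient $\alpha$,
$$
t_*=\operatorname*{ess\,inf}_{x}\frac{\alpha(x)}{\max_j(1-x_j^2)},\qquad \theta_*=\frac{\upsilon_d\,t_*^{d/2}}{(2\pi)^d}\int_\Omega\alpha^{-d/2}\,dx .
$$
For $\alpha=1$, we get $t_*=1$ and $\theta_*=\upsilon_d/\pi^d$. For $\alpha=1/\epsilon$, with a continuous permittivity $\epsilon$ that peaks at the centre, the limiting wave number is $N/\sqrt{\epsilon(0)}$.

Zhang [22] observed a fraction $(2/\pi)^2$ of accurate eigenvalues on the square, matching them by their pairs of mode numbers. This is consistent with the value $1/\pi$. Above $t_*N^2$, the accurate eigenvalues are interleaved with inaccurate ones and no longer appear at the correct place in the ordered spectrum.

**Example 3 (The best index set on the cube).** Consider (S) with $A=I$ and a general body $P$. By (4.1), $B(x)\supset B(0)$, so $\sqrt{t_*}$ is the inradius $\rho$ of $B(0)$. Since $|P|\ge\upsilon_d\rho^d/2^d$,
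$$
\theta_*=\frac{\upsilon_d\rho^d}{\pi^d|P|}\le\Big(\frac2\pi\Big)^d .
$$
Equality holds exactly when $P$ is the positive part of a ball. This is Trefethen's Euclidean degree [19], which is therefore the unique optimal choice among these index bodies, up to scaling.

**Example 4 (Spectral elements and curved domains).** Take $A=I$, total degree, and $E$ convex elements of largest diameter $h$. This includes the tetrahedral method of [12].

Linear polynomials show that every $B(x)$ contains the ball of radius $2/h$. At the midpoint of a chord of length $\ell$ and unit direction $y$, Bernstein's inequality gives $H(x,y)\le2/\ell$. By Lemma 2.1,
$$
t_*=\frac4{h^2},\qquad \theta_*=\frac{d!\,\upsilon_d\,|\Omega|}{\pi^dh^dE}.
$$

On the annulus $a<|x|<1$, linear polynomials give $t_*\ge1$. Bernstein's inequality on circles close to the outer boundary gives $t_*\le1$. Theorem 3.1 applies to the disk, the ball and the annulus, with either boundary condition.

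**Table 1.** Thresholds and reliable fractions for $A=I$.

| Domain and space | $t_*$ | $\theta_*$ |
|---|---|---|
| Interval | $1$ | $2/\pi\approx0.637$ |
| Square, space (2.6) | $1$ | $1/\pi\approx0.318$ |
| Cube, space (2.6) | $1$ | $4/(3\pi^2)\approx0.135$ |
| $d$-cube, Euclidean degree | $1$ | $(2/\pi)^d$ |
| Equilateral triangles of side $h$, total degree | $4/h^2$ | $\sqrt3/(2\pi)\approx0.276$ |
| Regular tetrahedron of edge $h$, total degree | $4/h^2$ | $4/(3\sqrt2\,\pi^2)\approx0.096$ |
| Unit disk, total degree | $1$ | $1/2$ |
| Unit ball in $\mathbb R^3$, total degree | $1$ | $4/(3\pi)\approx0.424$ |
| Annulus $a<\lvert x\rvert<1$, total degree | $1$ | $(1-a^2)/2$ |

## 5. Concluding remarks

For the conforming methods considered here, the discrete spectrum follows Weyl's law with the frequencies at $x$ restricted to $B(x)$. The eigenvalues are reliable until the sets $\{\omega_1(x,\cdot)\le t\}$ first leave these bodies. In settings (a) and (b), they are spectrally accurate for every $t$ below that value.

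We have assumed exact integration and a fixed mesh. On general polyhedral meshes we prove convergence of relative errors without a rate, and corner singularities can be expected to limit any rate. The width of the transition at $t_*$, and exponential accuracy for analytic data, are not determined here.

## Appendix A. Proof of Lemma 2.2

*Part (1).* The norms $\|p_N\|_{L^2(K)}$ are bounded. Put $f_N=N^{-d/2}p_N$, and fix $y$ and $\varepsilon>0$. Let $O_\rho$ be the ball of radius $\rho$ about $x$. By Lemma 2.1, choose $\rho$ with $\overline{O_{2\rho}}\subset K$ and $H(\cdot,y)\le H(x,y)+\varepsilon$ on $O_{2\rho}$. By (2.2), $|f_N|\le C_0$ there.

Let $q\in\mathcal P_{N+c}$ and $x'\in O_{\rho_1}$, and suppose $\rho_1+\rho_2\le2\rho$. Apply the definition of $H(x',y)$ to $qG_{x',\lceil\varepsilon N\rceil}$, with $G$ from (2.4). For large $N$ this gives
$$
N^{-1}|\partial_yq(x')|\le\Lambda\Big(\sup_{O_{\rho_1+\rho_2}}|q|+e^{-\varepsilon N\rho_2^2/R^2}\|q\|_K\Big),\qquad\Lambda=(1+C\varepsilon)\big(H(x,y)+\varepsilon\big),
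$$
where $C$ does not depend on $\varepsilon$.

Use this $k$ times, with $\rho_2=\rho/k$ and $q=\partial_y^jf_N$. By (2.1), these functions grow only polynomially on $K$. Hence
$$
\sup_{O_\rho}|N^{-k}\partial_y^kf_N|\le C_0\Lambda^k+o(1).
$$
The case $k=1$ gives local equicontinuity of $Z_Np_N$, and so locally uniform convergence. In the limit, $\|\partial_y^kf\|_\infty\le C_0\Lambda^k$ for all $k$.

Let $\psi\in C_c^\infty$ be supported where $|\xi\cdot y|\ge\Lambda'>\Lambda$. Then
$$
\langle\hat f,\psi\rangle=\big\langle(\xi\cdot y)^k\hat f,\ (\xi\cdot y)^{-k}\psi\big\rangle=O\big(k^{d+1}(\Lambda/\Lambda')^k\big)\to0 .
$$
Since $y$ and $\varepsilon$ are arbitrary, $\hat f$ is supported in $B(x)$.

*Part (2).* Let $\xi$ be an interior point of $B(x)$. By (2.3) and convexity, $\xi=\nabla\varphi(x)$ for a phase $\varphi$ of degree $\tau<1$. With $\vartheta_i=\arccos p_i$ and $m_i=\lfloor\tau_iN/n_i\rfloor$, define
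$$
E_N=\prod_i\Big(T_{m_i}(p_i)+i\sin\vartheta_i(x)\,U_{m_i-1}(p_i)\Big)
=\prod_i\Big(\cos m_i\vartheta_i+i\,\frac{\sin\vartheta_i(x)}{\sin\vartheta_i}\sin m_i\vartheta_i\Big)\in\mathcal P_{\tau N}.
$$
We have $|E_N(x)|=1$ and $\|\partial^\alpha E_N\|_K\le C_\alpha N^{|\alpha|}$. Also $E_N(x+z/N)/E_N(x)\to e^{i\xi\cdot z}$ locally uniformly, with all derivatives.

For odd $m$, the function $S_m(s)=\sin(m\arcsin s)/(ms)$ is a polynomial of degree $m-1$. It satisfies $|S_m^{(k)}(s)|\le C_km^k/(1+m|s|)$ for $|s|\le1/2$. Take odd $m\sim\varepsilon RN$ and set
$$
p_N(x')=N^{d/2}\,\frac{E_N(x')}{E_N(x)}\prod_{j=1}^dS_m\Big(\frac{x'_j-x_j}R\Big).
$$
For small $\varepsilon$ and large $N$, this belongs to $\mathcal P_{N-c}$. Dominated convergence, with majorant $C_\alpha\prod_j(1+|z_j|)^{-1}$, gives the asserted limits for
$$
f(z)=e^{i\xi\cdot z}\prod_j\frac{\sin\varepsilon z_j}{\varepsilon z_j}.
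$$
The Fourier transform of $f$ is a multiple of the indicator of $\xi+[-\varepsilon,\varepsilon]^d$. By Lebesgue's differentiation theorem, these indicators span a dense subspace of $L^2(B(x))$.

*Part (3).* For $p\in\mathcal P_{N+c}$, we have $(Z_Np)(0)=(Z_Np,\kappa_N)$. In particular $\|\kappa_N\|^2=\kappa_N(0)=N^{-d}k_N(x,x)$, which is bounded by (2.2). By parts (1) and (2), any weak limit of $\kappa_N$ lies in $PW_x$ and represents evaluation at zero there. It is therefore $\kappa$. Finally, $\|\kappa_N\|^2=\kappa_N(0)\to\kappa(0)=\|\kappa\|^2$, so the convergence is strong. ∎

## Appendix B. Proof of Lemma 3.3

Fix $t<t'<t''<t_1$ and a chart centred at a boundary point. The quantity $\min_\gamma\omega(\Phi(z,0),\xi+\gamma\nu)$ is a positive definite quadratic form $\omega'(z,\eta)$ in $\eta=D_z\Phi(z,0)^{\mathsf T}\xi$. Write $\omega'_0=\omega'(0,\cdot)$. Shrink the chart so that $\omega'(z,\eta)\ge t_1$ implies $\omega_0'(\eta)\ge(t''+t_1)/2$.

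In the chart, the eigenvalue equation reads
$$
\mathfrak b(u,v):=\int_{s>0}\big(N^{-2}\widehat A\nabla u\cdot\nabla\bar v-\mu J\,u\bar v\big)\,dz\,ds=0,
$$
where $J$ is the Jacobian and $\mu=\lambda/N^2\le t$. This holds for all $v\in H^1$ supported in the chart, with $v=0$ at $s=0$ in the Dirichlet case. Put $\|v\|_{1,N}^2=\|v\|^2+N^{-2}\|\nabla v\|^2$.

Suppose the Fourier transform of $v$ in $z$ is supported in $\{\zeta:\omega'_0(\zeta/N)\ge t'\}$. Freeze the coefficients at the origin and complete the square in $\partial_s\hat v$. This gives
$$
N^{-2}\int\widehat A(0)\nabla v\cdot\nabla\bar v\ge t'J(0)\|v\|^2 .
$$
Since $\mu\le t<t'$, the frozen form is coercive on such $v$. Shrink the chart again, and extend $\widehat A$ and $J$ to the half-space so that they stay close to their values at the origin and have bounded derivatives. Then $\mathfrak b(v,v)\ge c\|v\|_{1,N}^2$ for all such $v$.

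Let $Q=q(D_z/N)\chi$, where $D_z=-i\nabla_z$. Here $\chi$ is a fixed smooth function supported in the chart and equal to one near the origin. The multiplier $q$ is smooth and real, is supported in $\{\omega'_0>t'\}$, and equals one on $\{\omega_0'\ge t''\}$. Let $Q_1=q_1(D_z/N)\chi_1$ be of the same kind, with $q_1=1$ near $\operatorname{supp}q$ and $\chi_1=1$ near $\operatorname{supp}\chi$.

For a function $g$ with bounded derivatives, the standard $L^2$ operator bounds [23, Chapter 4] are
$$
[q(D_z/N),g]=O(N^{-1}),\qquad q(D_z/N)\,g\,\big(1-q_1(D_z/N)\big)=O(N^{-\infty}).
$$
The function $Q^*Qu$ is an admissible test function, so $\mathfrak b(u,Q^*Qu)=0$. The difference $\mathfrak b(Qu,Qu)-\mathfrak b(u,Q^*Qu)$ consists of commutators with the coefficients and of terms containing $N^{-1}\nabla\chi$. Coercivity and the two bounds give
$$
\|Qu\|_{1,N}\le CN^{-1}\|Q_1u\|_{1,N}+O(N^{-\infty}).
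$$
Iterating over nested cutoffs yields $\|Qu\|_{1,N}=O(N^{-\infty})$. Interpolating with $\|Qu\|_{H^k}\le C_kN^k$, we obtain
$$
\sup_{s\ge0}\|\partial_s^mQu(\cdot,s)\|_{L^2}=O(N^{-\infty}),\qquad m=0,1 .
$$

Finitely many of the regions where $\chi=1$ cover a collar $0\le s\le s_0$ of the boundary, and we may assume that one of them contains $\operatorname{supp}f\times[0,s_0]$ in its interior. Since $f$ is slow, the Fourier transform of $\bar fe^{iN\eta\cdot z}$ has $L^2$ norm $O(N^{-\infty})$ outside $|\zeta/N-\eta|\le c$. For small $c$, we have $q(\zeta/N)=1$ on this ball. We may therefore replace $u$ by $Qu$ in the integral of the lemma, at a cost $O(N^{-\infty})$. The last display completes the proof. ∎
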